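# Min-Max and Other Quantified Problems over Continuous Subanalytic Black Boxes Can Be Solved at a Doubly Exponential Asymptotic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EXOTIC algorithm of Maheshwari, Pimpalkhare and Chatterjee computes global values of convex–non-concave min-max problems at a rate governed by a near-optimality dimension. We show that neither convexity nor a small near-optimality dimension is needed for fast asymptotic convergence when the objective is continuous and subanalytic on a cube.

Our main tool is a reformulation. The value of any such problem, with any number of alternations between min and max, is the endpoint of an analytic curve of regular solutions to a finite system of equations in function values. We also show that every problem stated with polynomial inequalities and quantifiers over such objectives is a limit of alternating problems. This covers bilevel programs, coupled constraints and Nash equilibria. For each such problem statement, one deterministic algorithm comes within $\exp(-e^{cn})$ of a solution, if one exists, after $n\ge n_0$ exact evaluations. The form of this rate is optimal. For alternating problems, evaluations with error $O(\varepsilon)$ suffice to reach error $O(\varepsilon)$, and polylogarithmically many are used.

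All guarantees are asymptotic and count only evaluations. Their constants depend on the objective, which is unavoidable.

## 1. Introduction

Consider the problem
$$\min_{x\in X}\max_{y\in Y} f(x,y),$$
where $X$ and $Y$ are boxes and $f$ is known only through its values. Without convexity and concavity, most of the literature studies local solutions [8]. Even approximate stationary points require exponentially many queries in the worst case [2].

Maheshwari, Pimpalkhare and Chatterjee [11] ask for the global value instead. When $f$ is convex in $x\in\mathbb R^{d_x}$, they write it as the maximum of
$$G(y_1,\dots,y_{d_x+1})=\min_x\max_i f(x,y_i).$$
Their algorithm, EXOTIC, maximizes $G$ by the optimistic tree search of [1] and evaluates $G$ with a convex solver. If the solver's error after $m$ iterations is $O(m^{-\lambda})$, the gap after $n$ iterations in total is $\tilde O(n^{-1/(d+1/\lambda)})$, where $d$ is the near-optimality dimension of $G$. A linearly convergent solver gives $\tilde O(n^{-1/d})$.

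The dimension $d$ can be large for very simple objectives (Section 4). For pure maximization, better rates are known under extra structure: $d=0$ [1], particular anisotropic or low-dimensional shapes [4, 15], or higher smoothness [16]. Value functions such as $G$ need have none of these.

They do inherit *tameness*. We call a set or function tame if it is globally subanalytic [5]. This class contains the semialgebraic functions and the analytic functions restricted to compact boxes. It is closed under composition and under partial minimization and maximization. Tame functions may be nonsmooth and non-Lipschitz, and their optima may be degenerate or non-isolated.

We show that continuity and tameness can replace convexity. The obstacle is alternation. In a maximization problem every evaluation is a lower bound on the value, so candidates can be compared by evaluating them. The reformulation in [11] uses convexity to reach this situation. In a general min-max problem, finitely many evaluations bound the value from neither side.

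Our results, all for continuous tame objectives on a cube, are the following.

**(A)** *A finite reformulation without convexity* (Theorem 2.1). For any number of alternations, the value is the endpoint of a curve of regular solutions to a square system of equations. The system involves finitely many values of the objective and has a finite description.

**(B)** *Alternating problems are universal* (Proposition 2.3). Any quantity defined from the objective by inequalities and quantifiers is a limit of values of explicit alternating problems. The quantity may depend discontinuously on the objective.

**(C)** *Doubly exponential convergence* (Theorem 3.3). Every solvable problem of this kind is solved to accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ exact evaluations. This order cannot be improved even for maximizing a strongly concave analytic function of one variable (Proposition 3.4).

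**(D)** *Inexact evaluations* (Theorem 3.5). Alternating problems are solved to accuracy $O(\varepsilon)$ with polylogarithmically many evaluations of accuracy $O(\varepsilon)$. In the model of [11], with tame data and known $\lambda$, the gap becomes $\tilde O(n^{-\lambda})$.

The constants depend on the objective, and in (D) also on the evaluation errors. The algorithms enumerate finite descriptions and give no stopping certificate. They establish which rates are attainable and are not proposed for practical use.

Several ideas are borrowed. Replacing a singular problem by a larger regular system is the idea of deflation [9] and of Wilkie's work on model completeness [17]; both use derivatives of smooth data. Extrapolation along a Puiseux curve is the power series endgame of [12]. Nested small parameters are used to compactify formulas in [6, 14]. Selecting the first unrefuted program is Gold's identification by enumeration [7]. The main new step is Lemma B.1, which recovers an inner optimal value, from both sides, through finitely many points that are pinned down by function values.

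**Notations.** We write $\|\cdot\|$ for the maximum norm, $\Pi$ for projection onto the unit cube, and $x_{\le j}=(x_1,\dots,x_j)$. Constants $C$ may depend on the objective and may change from line to line.

## 2. Reformulation of Tame Minimax Problems

### 2.1. Alternating problems as regular systems

An *alternating problem* is
$$V(t)=\operatorname*{opt}_{x_1\in[0,1]}\cdots\operatorname*{opt}_{x_D\in[0,1]}g(t,x),\tag{2.1}$$
where the $j$-th operator is max if $\sigma_j=1$ and min if $\sigma_j=-1$. The payoff $g$ is bounded and tame on $(0,1)\times[0,1]^D$, and continuous in $x$. We allow it to depend on $t$ because Section 2.2 requires this.

Extend the payoff to $x\in\mathbb R^D$ and define the value functions by
$$g_D(t,x)=g(t,\Pi x)-\sum_{j=1}^D\sigma_j\operatorname{dist}(x_j,[0,1]),\qquad g_{j-1}=\sigma_j\max_{x_j\in\mathbb R}\sigma_jg_j .$$
By downward induction,
$$g_j(t,x_{\le j})=g_j(t,\Pi x_{\le j})-\sum_{l\le j}\sigma_l\operatorname{dist}(x_l,[0,1]),\tag{2.2}$$
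and $g_0=V$. The error of a proposed value $v$ and play $x\in[0,1]^D$ is
$$\operatorname{err}(v,x)=\max_{0\le j\le D}|g_j(t,x_{\le j})-v|.$$
Thus $v$ is within $\operatorname{err}$ of the value, and each move is optimal to within $2\operatorname{err}$.

Our systems have real unknowns $\xi_0,\dots,\xi_{M-1}$, each with a *level* $\ell_i\in\{0,\dots,D\}$. Only $\xi_0$ has level $0$, and it is a trial value. Unknowns of level $j\ge1$ are trial choices of $x_j$.

A *position* of length $j$ is a vector $z=(z_1,\dots,z_j)$ in which each $z_l$ is an unknown of level $l$ or the mean of two such unknowns. A *reading* is an expression
$$\frac{g_D(t,z)-\xi_0}{t}\quad(z\text{ a position of length }D)\qquad\text{or}\qquad\frac{\xi_i-\xi_{i'}}{t^q}\quad(q\in\mathbb Q).$$
Each reading costs at most one evaluation of $g$.

**Theorem 2.1.** *For every problem (2.1) there exist $M$ unknowns with levels, a vector $R$ of $M$ readings, a vector $R^*\in\mathbb Q^M$, a position $z$ of length $D$, an integer $N\ge1$, and a map*
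$$\Psi_i(s,\zeta)=a_i(s,\zeta)+s^{e_i}\zeta_i,\qquad 0\le i<M,\tag{2.3}$$
*such that the following hold with $t=s^N$.*

1. *Each $e_i$ is a nonnegative integer. Each $a_i$ is analytic near the origin and involves only $s$ and the coordinates of $\zeta$ of level below $\ell_i$.*
2. *The map $\tilde R(s,\zeta)=R(s^N,\Psi(s,\zeta))$ extends analytically to the origin. There it equals $R^*$, and $D_\zeta\tilde R$ is invertible.*
3. *For small $s>0$ and small $\zeta$, the point $\xi=\Psi(s,\zeta)$ satisfies $\operatorname{err}(\xi_0,\Pi z(\xi))\le Ct$.*

The proof is in Appendix B. By the implicit function theorem, the system $R(s^N,\xi)=R^*$ has a solution curve $\gamma(s)$ that is analytic at $0$, with $\gamma_0(s)=V(t)+O(t)$. The functions $a_i$ are not known to the algorithm, but the system itself is one of countably many.

*Remark 2.2.* For maximizing $v-a(x-\mu)^2$ with $a>0$ and $0<\mu<1$, a suitable system is $g(\xi_1)=g(\xi_2)=\xi_0$, $\xi_2-\xi_1=\sqrt t$. Its solution has $\xi_0=v-at/4$. In general, as here, the depth below a peak is inferred from the widths of level sets.

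### 2.2. Quantified problems as limits of alternating problems

Let $f:[0,1]^{d_f}\to\mathbb R^p$ be continuous and tame. A *condition* is a formula built from inequalities $P>0$ by "not", "and", "or" and quantifiers over $[0,1]$. Here $P$ is a polynomial with rational coefficients in the variables and in components of $f$ evaluated at tuples of variables.

For example, $(x,y)$ is a global minimax point when
$$\forall y'\ f(x,y')\le f(x,y)\quad\text{and}\quad\forall x'\,\exists y'\ f(x',y')\ge f(x,y).$$
A real unknown, such as an optimal value, can be encoded as $(2w-1)/(w(1-w))$ with $0<w<1$.

Let $\epsilon=(\epsilon_1,\dots,\epsilon_m)\in(0,1)^m$. A *game expression* is a function
$$E(\epsilon,\theta)=\operatorname*{opt}_{x_1}\cdots\operatorname*{opt}_{x_D}g(\epsilon,\theta,x),$$
where $g$ is built from the variables and from terms $\min\{1,\max\{P,0\}/\epsilon_i\}$ by the operations $\min$ and $u\mapsto1-u$. Such an expression is tame and continuous, with values in $[0,1]$. Write
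$$\operatorname{Lim}E=\lim_{\epsilon_1\to0}\cdots\lim_{\epsilon_m\to0}E .$$

**Proposition 2.3.** *From any condition $\varphi(\theta_1,\dots,\theta_r)$ one can construct game expressions $E_1(\epsilon),\dots,E_r(\epsilon)$ with the following property. For every continuous tame $f$ for which $\varphi$ has a solution, $(\operatorname{Lim}E_1,\dots,\operatorname{Lim}E_r)$ is a solution.*

The proof is in Appendix C.

## 3. Algorithm

### 3.1. Two path-following routines

Each routine takes a system as in Theorem 2.1 and finitely many rational numbers, and drives $s$ to $0$.

**Exact evaluations.** The data are an integer $b$, a scale $s_0$, and approximations to $\gamma(s_0),\gamma(2s_0),\dots,\gamma(ks_0)$, where $k=9b$. One round passes from scale $s$ to scale $s'=s^2$:

1. Interpolate the $k$ current points by a polynomial of degree less than $k$.
2. Evaluate it at $s',2s',\dots,ks'$.
3. At each of these nodes take three Newton steps for $R=R^*$, using forward differences with increments $(s')^{3b}$, $(s')^{9b/2}$ and $(s')^{27b/4}$.

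The round outputs the coordinate $\xi_0$ at the node $s'$.

**Proposition 3.1.** *Suppose $V(t)=\theta^*+O(t)$ in (2.1). For suitable rational data, the output of round $i$ is within $2^{-2^i}$ of $\theta^*$ for every $i\ge1$. Each round uses at most $3kM(M+1)$ evaluations of $g$.*

The proof is in Appendix D.

**Inexact evaluations.** An evaluation error comparable to $t$ reveals $\zeta$ only to constant accuracy. The resulting fluctuations in one unknown can move the target $a_i$ of a deeper unknown by far more than its tolerance $s^{e_i}$. We therefore move each unknown smoothly, and correct deeper levels on faster clocks.

The data are the exponents $e_i$, a scale $s_0$, a matrix $A$, and a starting point $\xi^{\rm in}$. Given an integer $k$, let $\chi$ be the distribution function of a sum of $k+1$ independent uniform variables on $[0,1/(k+1)]$. Put
$$s(\tau)=s_0e^{-k\chi(\tau)},\qquad\Delta_j=k^{-5j-7}.$$
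At each *tick*, meaning each multiple of $\Delta_D$ in $(0,1]$, compute approximate readings $\hat R$ at the current $s(\tau)$ and $\xi(\tau)$.

Unknown $i$ uses the clock $\Delta=\Delta_{\ell_i}$ and keeps samples $r_\nu$. For $\nu\le0$ they equal $\xi_i^{\rm in}$. At time $\nu\Delta>0$ it records
$$r_\nu=\xi_i-s^{e_i}\,[A(\hat R-R^*)]_i .$$
Let $P_\nu$ be a polynomial of degree less than $k$ that minimizes $\max_{\nu-8k^2\le l\le\nu}|P(l\Delta)-r_l|$. For $\nu\Delta\le\tau\le(\nu+1)\Delta$, set
$$\xi_i(\tau)=P_{\nu-1}(\tau)+\chi(\tau/\Delta-\nu)\,(P_\nu-P_{\nu-1})(\tau).\tag{3.1}$$

**Proposition 3.2.** *For every problem (2.1) there are rational data and constants $C_0,k_0$ with the following property. If $k\ge k_0$ and all evaluations have error at most $\eta$, then $\operatorname{err}(\xi_0,\Pi z(\xi))\le C_0t$ at every tick with $t\ge C_0\eta$. The routine uses at most $Mk^{5D+7}$ evaluations.*

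The proof is in Appendix E.

### 3.2. Choosing among programs

A *program* is one of these routines with a particular choice of system and data, together with a claimed error bound for each output. An undefined operation produces a default output. There are countably many programs, and we fix a list of them. A program is *sound* on a given run if all its claims are true.

> **Algorithm 1.** At time $n=1,2,\dots$:
> 1. Advance the programs according to a fixed schedule.
> 2. Evaluate $f$ on a grid. Use the multilinear interpolant $\check f_n$ to estimate the error of every output produced so far.
> 3. Set aside, for this time only, each program having an output whose estimated error exceeds its claim by more than a tolerance $\omega_n$.
> 4. Return the latest output of the first remaining program that has one, or a default if there is none.

Appendix F specifies the schedules and tolerances. The grid estimate converges slowly. This suffices, because it only has to expose one false claim in each of finitely many programs.

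### 3.3. Analysis

**Theorem 3.3.** *For every condition $\varphi$ there is a deterministic algorithm, using only exact values of $f$, with the following property. For every continuous tame $f$ for which $\varphi$ has a solution, there are a solution $\theta^*$ and constants $c,n_0>0$ such that the output after $n$ evaluations satisfies*
$$\|\theta_n-\theta^*\|\le\exp(-e^{cn})\qquad\text{for all }n\ge n_0 .$$

The form of the rate is optimal. The argument is of the kind used for root-finding in [3].

**Proposition 3.4.** *For every deterministic algorithm using function values there is an entire function, strongly concave on $[0,1]$, whose maximizer $\mu$ on $[0,1]$ satisfies $|\theta_n-\mu|\ge\exp(-e^{C_1n})$ for all $n\ge1$. The constant $C_1$ is absolute.*

We turn to inexact evaluations.

**Theorem 3.5.** *Fix $D$ and a pattern of minima and maxima. There is a deterministic algorithm whose $i$-th stage makes at most $2i^{5D+8}$ evaluations and outputs a pair $(v_i,x_i)$, with the following property. Let the payoff $f:[0,1]^D\to\mathbb R$ be continuous and tame. Suppose that, for some unknown $K$, every evaluation in stage $i$ has error at most $K2^{-i}$. Then*
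$$\operatorname{err}(v_i,x_i)=O(2^{-i}).$$
*The implied constant depends on $f$ and on the errors that occur.*

**Corollary 3.6.** *Let $X$ be compact and tame, and let $F$ be continuous and tame on $X\times[0,1]^D$. Consider any alternating problem with payoff $G(w)=\min_{x\in X}F(x,w)$, where $G$ is evaluated by an iterative solver. Let $n$ be the total number of solver iterations.*

1. *If $m$ iterations give error $O(m^{-\lambda})$ uniformly in $w$, with $\lambda$ known, one can achieve $\operatorname{err}=O\big((\log^{5D+8}n/n)^\lambda\big)$.*
2. *If $m$ iterations give error $O(\vartheta^m)$ uniformly in $w$, for some $\vartheta<1$, one can achieve $\operatorname{err}=\exp(-\Omega(n^{1/(5D+11)}))$.*

Theorems 3.3 and 3.5 and Corollary 3.6 are proved in Appendix F, and Proposition 3.4 in Appendix G. When all operators are maxima, the corollary covers the reformulated problem of [11] for tame data, compact $X$ and a box $Y$.

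*Remark 3.7.* The constants must depend on $f$. The functions $\max\{0,\varepsilon-\|x-a\|\}$ are semialgebraic, and distinguishing them from zero takes $\Omega(\varepsilon^{-D})$ evaluations in the worst case over $a$.

## 4. Examples

### 4.1. The cubic benchmark

The benchmark of [11, Section 4.1] is
$$f(x,y)=-(\mathbf 1^\top y)^3+(\mathbf 1^\top x)(\mathbf 1^\top y),\qquad y\in[-1,1]^{d_y},$$
with value $d_y^3/4$. Every tuple with $y_1=-\mathbf 1$ and $\mathbf 1^\top y_2=d_y/2$ maximizes $G$, because $\frac13f(x,y_1)+\frac23f(x,y_2)=d_y^3/4$ for all $x$.

These tuples form a polytope of dimension $d_xd_y-1$. With cells of diameter $O(\beta^h)$ at depth $h$ and the choice $\rho=\beta$ made in [11], this forces $d\ge d_xd_y-1$. The resulting guarantee is at best $\tilde O(n^{-1/(d_xd_y-1+1/\lambda)})$. Corollary 3.6 gives $\tilde O(n^{-\lambda})$ with the same solver.

### 4.2. Multi-player and hierarchical games

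Take finitely many players with continuous tame costs and constraint functions on cubes. Each of the following is defined by a condition:

- a player's pure security strategy and security value;
- a pure Nash or generalized Nash equilibrium;
- the optimistic or pessimistic value of a bilevel or multilevel program;
- the value of a min-max problem with coupled constraints.

Theorem 3.3 computes each of them whenever it exists. No constraint qualification or uniqueness of responses is needed. Mixed strategies over infinite action sets are not covered.

## Appendix A. Preliminaries on tame functions

We use four standard facts. For (T1), (T2) and (T4) see [5]. Fact (T3) is the Puiseux theorem with parameters [13], and follows from the preparation theorem [10].

**(T1)** Sets and functions defined from tame ones by inequalities, Boolean operations and quantifiers are tame. A tame subset of $\mathbb R$ is a finite union of points and intervals.

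**(T2)** A tame function on an open set is analytic outside a closed, nowhere dense tame set. If $B$ is an open box and $Z\subset B\times(0,1)$ is tame and nowhere dense, then $Z$ misses $B'\times(0,\delta)$ for some open box $B'\subset B$ and some $\delta>0$.

**(T3)** Let $\phi:(0,1)\times S\to\mathbb R$ be tame. There is a finite set $Q\subset\mathbb Q$ such that, for each $u\in S$, either $\phi(t,u)=0$ for small $t$, or $\phi(t,u)\sim c(u)t^q$ as $t\to0$ with $c(u)\ne0$ and $q\in Q$.

If $S$ is open, there are also an integer $N$ and a closed, nowhere dense tame set $Z\subset S$ with the following property. Near each point $(0,u^0)$ with $u^0\notin Z$, and for $s>0$, the function $\phi(s^N,u)$ is either zero or an integer power of $s$ times a function that is analytic and nonzero at $(0,u^0)$.

**(T4)** A continuous tame function on a compact set is Hölder continuous.

## Appendix B. Proof of Theorem 2.1

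We first construct the unknowns as functions of equally many parameters.

A *scheme* consists of a bounded open box $U\subset\mathbb R^M$ and bounded tame functions $\xi_i(t,u)$ on $(0,t_0)\times U$. The parameter $u_i$ has the same level as $\xi_i$. We require that

- $\xi_0=V(t)+tu_0$;
- $\xi_i$ is strictly monotone in $u_i$ and involves no other parameter of level $\ge\ell_i$.

An *extension* of a scheme appends new pairs $(u_i,\xi_i)$ and may shrink $U$ and $t_0$.

A position $z$ of length $j$ is *balanced* if
$$h_z(u)=\lim_{t\to0}\frac{g_j(t,z)-\xi_0}{t}$$
is finite on $U$. A function on $U$ is *observable* if it is a function of the limits, as $t\to0$, of finitely many readings whose limits are finite on $U$. Both properties persist in extensions.

**Lemma B.1.** *Let $z$ be a balanced position. There is an extension in which $h_z$ and all new parameters are observable, and in which $z$ can be prolonged to length $D$ through balanced positions.*

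*Proof.* We use downward induction on the length of $z$. For length $D$, the function $h_z$ is the limit of a reading.

Let $z$ have length $j-1$ and suppose $\sigma_j=1$. The case $\sigma_j=-1$ is symmetric, with sublevel sets in place of superlevel sets. Let $v$ collect the parameters of level below $j$, ranging over a box $B$. Then $z$, $\xi_0$ and $h=h_z$ involve no other parameters. By (T3) we may shrink $B$ so that $h$ is analytic and its defining limit is uniform.

*Level sets.* By (2.2), the function $\phi(x)=g_j(t,z,x)$ is continuous and satisfies $\phi(x)\le\max\phi-\operatorname{dist}(x,[0,1])$. Let $\mu(t,v)$ be its least maximizer. For $y<h(v)$ and small $t$, let
$$\big(x^-(t,v,y),\,x^+(t,v,y)\big)$$
be the component of $\{\phi>\xi_0+ty\}$ that contains $\mu$. The endpoints are tame and satisfy
$$\phi(x^\pm)=\xi_0+ty.\tag{B.1}$$
The components are nested, so (B.1) shows that the endpoints are strictly monotone in $y$.

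Let $J$ be a bounded open interval with $\sup J<\inf_Bh$. After decreasing $t_0$, the endpoints are defined and bounded for $(v,y)\in B\times J$. To *append a pair* is to add parameters $y,y'\in J$ and unknowns $x^-(t,v,y)$, $x^+(t,v,y')$, all of level $j$.

By (B.1), the positions $(z,x^-)$ and $(z,x^+)$ are balanced, with limits $y$ and $y'$. Applying the induction hypothesis to them in turn makes $y$, $y'$ and all further new parameters observable. It also prolongs $z$. So it remains to append one or more pairs in such a way that $h$ becomes observable.

Apply (T3) to the positive functions $\mu-x^-$ and $x^+-\mu$, with parameters $(v,h(v)-y)$, setting them to $1$ where they are undefined. Then apply (T2) to the exceptional set. After shrinking $B$, each function has a constant leading exponent in $t$ on a band
$$\{(v,y):v\in B,\ h(v)-\delta<y<h(v)\}.$$
Let $q$ be the smaller of the two exponents, and put
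$$\alpha(v,y)=\lim_{t\to0}t^{-q}(\mu-x^-),\qquad\beta(v,y)=\lim_{t\to0}t^{-q}(x^+-\mu).$$
On the band these functions are analytic, nonnegative and nonincreasing in $y$, and $\alpha+\beta>0$.

Let $\alpha_0(v)$ and $\beta_0(v)$ be their limits as $y\uparrow h(v)$. By (T2), shrink $B$ so that these limits are continuous and one of the following cases holds throughout $B$.

*Case I: $\alpha_0+\beta_0>0$ (a plateau).* As $y,y'\uparrow h(v)$, the middle term of
$$-\alpha_0(v)<\tfrac12\big(\beta(v,y')-\alpha(v,y)\big)<\beta_0(v)\tag{B.2}$$
tends to the midpoint of the outer terms. So we can shrink $B$ and choose $J$ so that (B.2) holds on $B\times J\times J$. Append one pair, and let $\bar x$ be the mean of its two unknowns.

The quantity $t^{-q}(\bar x-\mu)$ tends to the middle term of (B.2). Fix any $y''$ in the band. Since $\alpha\ge\alpha_0$ and $\beta\ge\beta_0$, the point $\bar x$ lies between $x^-(t,v,y'')$ and $x^+(t,v,y'')$ for small $t$. Hence
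$$\xi_0+ty''<\phi(\bar x)\le\max\phi=\xi_0+t\,(h(v)+o(1)).$$
Letting $y''\uparrow h(v)$ shows that $(z,\bar x)$ is balanced with limit $h$. The induction hypothesis makes $h$ observable.

*Case II: $\alpha_0+\beta_0=0$ (a peak).* Shrink $B$ and choose $J$ so that $B\times J$ lies in the band. For $p=(y,y')$ put
$$H(v,p)=\alpha(v,y)+\beta(v,y').$$
This is the limit of the reading $(x^+-x^-)/t^q$ of a pair with parameters $p$.

We claim that
$$H(v,\cdot)=H(\tilde v,\cdot)\text{ on }J^2\quad\Longrightarrow\quad h(v)=h(\tilde v).\tag{B.3}$$
Suppose instead that $h(v)<h(\tilde v)$. The analytic functions $y\mapsto H(v,y,y)$ and $y\mapsto H(\tilde v,y,y)$ agree on $J$, and hence on $(\inf J,h(v))$. As $y\uparrow h(v)$, the first tends to $0$ and the second to a positive number. This contradiction proves (B.3).

Next we show that finitely many values of $H(v,\cdot)$ suffice locally. Let $r\ge0$ be the largest integer for which the differentials $d_vH(v,p_1),\dots,d_vH(v,p_r)$ are linearly independent at some point $(v,p_1,\dots,p_r)\in B\times(J^2)^r$. They remain independent near that point. By maximality, they span $d_vH(v,p)$ there for every $p\in J^2$.

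Complete them to a basis by linear forms $w(v)$. By the inverse function theorem,
$$(v,p_1,\dots,p_r)\mapsto\big((p_l)_l,\ (H(v,p_l))_l,\ w(v)\big)$$
maps a neighborhood of the point diffeomorphically onto a box. Within this neighborhood, fixing all $p_l$ and all $H(v,p_l)$ leaves a connected manifold. Every function $H(\cdot,p)$ has zero derivative along it, so $h$ is constant on it by (B.3).

Thus $h$ is a function of the $p_l$ and the $H(v,p_l)$ on this neighborhood. Append $r$ pairs with parameters $p_1,\dots,p_r$, and restrict to a box inside the neighborhood. If $r=0$, append one arbitrary pair. The $p_l$ become observable, and each $H(v,p_l)$ is the limit of a reading. Therefore $h$ is observable. ∎

*Proof of Theorem 2.1.* Start from the scheme containing only $\xi_0$. The empty position is balanced, with limit $-u_0$. Lemma B.1 gives a scheme in which every parameter is observable, and a position $z$ of length $D$ whose initial segments are all balanced. In particular, the limits of finitely many readings define an injective map $\bar R$ on $U$.

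Apply (T3) to these readings, to the $\xi_i$, and to the ratios $(g_j(t,z_{\le j})-\xi_0)/t$. All have finite limits. On a smaller box, and with $t=s^N$, all therefore extend analytically to $s=0$.

Near a point where the rank of $\bar R$ is largest, that rank is constant. Injectivity and the constant rank theorem force it to equal $M$. Keep $M$ readings whose limit, again written $\bar R$, has an invertible Jacobian on a smaller box.

By strict monotonicity, $\partial\xi_i/\partial u_i$ is not identically zero. Write it as $s^{e_i}\psi_i(s,u)$, with $\psi_i$ analytic and $\psi_i(0,\cdot)\not\equiv0$. Since $\bar R$ is an open map, we can choose $u^*$ such that every $\psi_i(0,u^*)$ is nonzero and $R^*=\bar R(u^*)$ is rational. Define
$$\zeta_i=\int_{u_i^*}^{u_i}\psi_i\,du_i,\qquad\text{so that}\qquad\xi_i=\xi_i|_{u_i=u_i^*}+s^{e_i}\zeta_i .$$
The map $(s,u)\mapsto(s,\zeta)$ is triangular with respect to levels and has nonzero diagonal. It therefore has a triangular analytic inverse near $(0,u^*)$. This proves parts 1 and 2.

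The ratios above are bounded, so $|g_j(t,z_{\le j})-\xi_0|\le Ct$ for all $j$. By (2.2),
$$\operatorname{dist}(z_j,[0,1])\le|g_{j-1}(t,z_{\le j-1})-g_j(t,z_{\le j})|\le2Ct .$$
A second use of (2.2) gives part 3. ∎

## Appendix C. Proof of Proposition 2.3

Let
$$\Omega_L=\{\epsilon\in(0,1)^m:\ \epsilon_1\le1/L,\ \ \epsilon_{i+1}\le\epsilon_i^L\text{ for }i<m\}.$$
These sets decrease as $L$ grows. Call a sequence *steep* if it eventually lies in each $\Omega_L$.

**Lemma C.1.** *If $E$ is bounded and tame on $(0,1)^m$, then $\operatorname{Lim}E$ exists, and $|E-\operatorname{Lim}E|\le\epsilon_1^{1/L}$ on $\Omega_L$ for some integer $L$. In particular, $E\to\operatorname{Lim}E$ along every steep sequence.*

*Proof.* We first show that every positive tame $\psi$ satisfies $\psi>\epsilon_m^L$ on $\Omega_L$ for some $L$. By (T3) and (T1), there are $L_0$ and a positive tame function $\psi'(\epsilon_1,\dots,\epsilon_{m-1})$ such that $\psi>\epsilon_m^{L_0}$ whenever $\epsilon_m<\psi'$. For $m=1$ this is the claim. For $m>1$, apply the induction hypothesis to $\psi'$.

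Similarly, (T3) gives $|E-\lim_{\epsilon_m\to0}E|\le\epsilon_m^{1/L_0}$ for some $L_0$, whenever $\epsilon_m$ is below a positive tame function of the other variables. By the first claim, this holds on some $\Omega_L$. Add the estimates for the $m$ successive limits and enlarge $L$. ∎

Say that a game expression $E$ *represents* $\phi$ if $\operatorname{Lim}E(\cdot,\theta)=\phi(\theta)$ for every $\theta$.

**Lemma C.2.** *If $E$ represents $\phi(\theta,x)$, then*
$$E'(\epsilon,\epsilon',\theta)=\max_{x\in[0,1]}\min\{E(\epsilon,\theta,x),\,E(\epsilon',\theta,x)\}$$
*represents $\sup_x\phi(\theta,x)$.*

*Proof.* Fix $\theta$ and omit it. Take a steep sequence $(\epsilon,\epsilon')$. For fixed $x$, both terms in the minimum tend to $\phi(x)$. Hence $\operatorname{Lim}E'\ge\sup\phi$.

For the reverse inequality, pass to a subsequence along which maximizers have the form $x^0\pm\eta$, with a fixed sign and $\eta\to0$. If $\eta=0$ infinitely often, then $\operatorname{Lim}E'=\phi(x^0)$. Otherwise a further subsequence falls into one of two cases.

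- *The ratio $\log\epsilon_1'/\log\eta$ tends to infinity.* Then $(\eta,\epsilon')$ is steep. By Lemma C.1, $E(\epsilon',x^0\pm\eta)$ tends to $\lim_{\eta\to0}\phi(x^0\pm\eta)$.
- *The ratio is bounded.* Then $(\epsilon,\eta)$ is steep. By Lemma C.1 and the continuity of $E$ in $x$, $E(\epsilon,x^0\pm\eta)$ tends to $\phi(x^0)$.

In both cases $\operatorname{Lim}E'\le\sup\phi$. ∎

*Proof of Proposition 2.3.* Game expressions are closed under $\min$, $u\mapsto1-u$ and $\max_x$: rename the bound variables and move the operators to the front. The term $\min\{1,\max\{P,0\}/\epsilon_1\}$ represents the indicator of $P>0$. Negation and conjunction correspond to $1-E$ and $\min$, and Lemma C.2 handles existential quantifiers. So the indicator of every condition is represented by an expression whose form does not depend on $f$.

From a nonempty tame set $S\subset[0,1]$, select $a=\inf S$ if $a\in S$. Otherwise select the midpoint of the largest interval $(a,a')\subset S$, which exists by (T1). Apply this rule to the first projection of the solution set, then to the fiber above the selected coordinate, and so on. This selects a solution $\theta^*$.

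Each coordinate $\theta_l^*$ is the unique solution of a condition $\varphi_l$ whose form does not depend on $f$. Finally,
$$\theta_l^*=\sup_x\min\{x,\mathbf 1_{\varphi_l}(x)\},$$
and Lemma C.2 applies once more. ∎

## Appendix D. Proof of Proposition 3.1

Equation (2.3) can be inverted level by level:
$$\zeta_i=s^{-e_i}\big(\xi_i-a_i(s,\zeta)\big).\tag{D.1}$$
Each level loses at most a fixed power of $s$, both in the radius on which the inverse is defined and in its first two derivatives. Moreover,
$$(D_\xi R)^{-1}=D_\zeta\Psi\,(D_\zeta\tilde R)^{-1}$$
is bounded. Hence there is a positive integer $b$, divisible by $4$, such that for small $s$,
$$\|D_\xi^2R\|\le s^{-b}\quad\text{and}\quad\|(D_\xi R)^{-1}\|\le C\qquad\text{whenever }\|\xi-\gamma(s)\|\le s^b .$$

Suppose $\|\xi-\gamma(s)\|\le\delta\le s^{3b}$. The forward-difference matrix $J$ with increment $\delta$ is within $Cs^{-b}\delta$ of the Jacobian at $\gamma(s)$. Thus $\|J^{-1}\|\le C$ and
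$$R(s^N,\xi)-R^*=J(\xi-\gamma(s))+O(s^{-b}\delta^2).$$
For small $s$, one Newton step therefore leaves an error of at most $Cs^{-b}\delta^2\le\delta^{3/2}$. The same estimate holds if the values of $g$ have errors at most $t\delta^2$, so the routine does not rely on infinite precision.

Now suppose that $\gamma(s),\dots,\gamma(ks)$ are known to within $s^k$. Since $\gamma$ is analytic at $0$ and $k=9b$ is fixed, the interpolating polynomial is within $Cs^k$ of $\gamma$ on $[0,ks]$. At the new nodes its error is at most $C(s')^{9b/2}\le(s')^{3b}$. Three Newton steps reduce this to $(s')^{81b/8}\le(s')^k$, which restores the hypothesis at scale $s'$.

Choose a small rational $s_0$ and rational initial points that satisfy the hypothesis. After round $i$ the scale is $s=s_0^{2^i}$. By Theorem 2.1(3), the output is within $Cs$ of $\theta^*$, where we may take $C\ge1$. This is at most $2^{-2^i}$ if $s_0\le1/(2C)$. ∎

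## Appendix E. Proof of Proposition 3.2

Constants here do not depend on $k$ or $\eta$, and $k$ is large.

*Choice of data.* Take a rational matrix $A$ with $\|A\,D_\zeta\tilde R(0,0)-I\|\le1/400$. Choose $\rho\le1$, and then a rational $s_0$, so small that Theorem 2.1 holds near $[0,s_0]\times[-\rho,\rho]^M$ and
$$\|A(\tilde R-R^*)-\zeta\|\le\rho/200$$
on that set. Evaluation errors change a reading by at most $\eta/t$. So, for large $C_0$,
$$\|A(\hat R-R^*)-\zeta\|\le\rho/100\qquad\text{if }\|\zeta\|\le\rho\text{ and }t\ge C_0\eta.\tag{E.1}$$
Choose a rational $\xi^{\rm in}$ whose coordinates (D.1) at $s_0$ satisfy $\|\zeta\|\le\rho/100$. All paths are constant for $\tau\le0$.

By Theorem 2.1(3), it suffices to show that $\|\zeta(\tau)\|\le\rho$ at every tick with $t\ge C_0\eta$.

*Speeds.* Say that a $C^k$ function has *speed* $\Lambda$ if its $r$-th derivative is bounded by $\Lambda^r$ for $1\le r\le k$.

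The $r$-th derivative of $\chi$ is $(k+1)^r$ times an $r$-th difference of a distribution function. So $\chi$ has speed $2k+2$, the path (3.1) is $C^k$, and $\log s$ has speed $4k^2$.

Suppose that $a$ is analytic near a compact set and that a path in this set has speed $\Lambda$. Then their composition has speed $Ck\Lambda$. To see this, replace the path by its Taylor polynomial of degree $k$ at the time considered. For a small constant $c_1$, this polynomial moves by at most $e^{c_1}-1$ on the complex disc of radius $c_1/\Lambda$. Cauchy's estimate bounds the $r$-th derivative of the composition by $C\,r!\,(\Lambda/c_1)^r$, which proves the claim.

In the same way, $s$ has speed $Ck^3$, and $|(s^{-e_i})^{(r)}|\le s^{-e_i}(Ck^3)^r$ for $r\le k$.

*Induction.* Let $T$ be $0$ or a tick. Suppose the conclusion of (E.1) held at all ticks up to $T$. Write $a_i(\tau)=a_i(s(\tau),\zeta(\tau))$. Then every sample of unknown $i$ recorded by time $T$ satisfies
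$$|r_l-a_i(l\Delta)|\le\tfrac{\rho}{100}\,s(l\Delta)^{e_i}.\tag{E.2}$$
We show, by induction on the level $j$, that each $\zeta_i$ of level $j$ is bounded by $\rho$ and has speed $Ck/\Delta_j$ on $(-\infty,T+\Delta_D]$. This carries the argument to the next tick.

Fix an unknown $i$ of level $j$, write $\Delta=\Delta_j$, and put $\Delta_{-1}=k^{-2}$. The arguments of $a_i$ have speed $Ck/\Delta_{j-1}$. So $a_i$ has speed
$$Ck^2/\Delta_{j-1}=Ck^{-3}/\Delta .$$

Fix $\tau\le T+\Delta_D$ with $\nu\Delta<\tau\le(\nu+1)\Delta$ and $\nu\ge0$. Then $\nu\Delta\le T$, so (E.2) applies to every sample used by $P_{\nu-1}$ and $P_\nu$. These samples lie in the window $[\tau-10k^2\Delta,\tau]$, on which $s^{e_i}\le\frac32s(\tau)^{e_i}$.

Let $S$ be the Taylor polynomial of $a_i$ at $\tau$ of degree $k-1$, and put $\kappa=\frac{\rho}{50}s(\tau)^{e_i}$. Since $s\ge s_0e^{-k}$, we have $(C/k)^k\le\kappa/4$ for large $k$. The speed bound for $a_i$ gives
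$$|a_i-S|\le\kappa/4\ \text{ on the window},\qquad|a_i^{(k)}(\tau)|\le\kappa\Delta^{-k}.$$
Together with (E.2), this shows that $S$ fits the samples to within $\kappa$. Since $P_\nu$ fits them at least as well, $Q=P_\nu-S$ is bounded by $2\kappa$ at its sample times.

Let $\|Q\|_I$ be the supremum of $|Q|$ on $I=[(\nu-8k^2)\Delta,(\nu+2)\Delta]$. Markov's inequality gives
$$\|Q'\|_I\le\frac{2k^2}{|I|}\|Q\|_I\le\frac{\|Q\|_I}{4\Delta}.$$
Every point of $I$ is within $2\Delta$ of a sample time. Hence $\|Q\|_I\le2\kappa+\frac12\|Q\|_I$, so $\|Q\|_I\le4\kappa$. Repeated use of Markov's inequality gives $|Q^{(r)}(\tau)|\le4\kappa\Delta^{-r}$.

The same bounds hold for $P_{\nu-1}-S$, whose interval also contains $\tau$. By (3.1) and Leibniz's rule,
$$|(\xi_i-a_i)(\tau)|\le4\kappa,\qquad|(\xi_i-a_i)^{(r)}(\tau)|\le9\kappa\Big(\frac{2k+3}{\Delta}\Big)^r\quad(r\le k).$$
Multiplying by $s^{-e_i}$ and using Leibniz's rule again, we obtain $|\zeta_i(\tau)|\le4\rho/50$ and
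$$|\zeta_i^{(r)}(\tau)|\le\Big(\frac{2k+3}{\Delta}+Ck^3\Big)^r\le\Big(\frac{Ck}{\Delta}\Big)^r .$$
This completes the induction. There are $k^{5D+7}$ ticks, and each uses at most $M$ evaluations. ∎

## Appendix F. Proof of the main results

**Lemma F.1.** *In Algorithm 1, suppose that some program is sound and that every program eventually produces outputs. Suppose also that $\omega_n\to0$ and that, for large $n$, all estimated errors are within $\omega_n$ of the true errors. Then from some time on the algorithm follows the first sound program.*

*Proof.* A sound program is not set aside for large $n$. Each of the finitely many programs before the first sound one makes a claim that fails by a fixed positive amount. That program is set aside for all large $n$, since $2\omega_n$ falls below this amount. ∎

*Proof of Theorem 3.3.* By Proposition 2.3, and by interleaving the coordinates, it suffices to compute one number $\theta^*=\operatorname{Lim}E$.

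Take $L$ from Lemma C.1 and substitute $\epsilon_i=t^{L^i}$. This gives a problem (2.1) with $|V(t)-\theta^*|\le t$ for small $t$. One value of its payoff costs a fixed number of values of $f$. Include $L$ in the data of a program, and let every program claim error $2^{-2^i}$ in round $i$. Proposition 3.1 provides a sound program.

Let $m_p\ge1$ bound the number of evaluations of $f$ in a round of the $p$-th program. By time $n$, let that program complete $\lfloor n/(2^pm_p)\rfloor$ rounds. Also evaluate $f$ at the first $n$ points of the nested dyadic grids. At most $2n$ evaluations are used in total.

Let $\check f_n$ interpolate $f$ on the finest completed grid. By (T4), $\sup\|\check f_n-f\|\le Cn^{-a}$ for some $a>0$. For large $n$ set
$$\epsilon_m=\frac1{\log n},\qquad\epsilon_i=\frac1{\log(1/\epsilon_{i+1})}\quad(i<m),\qquad\omega_n=\frac1{\log(1/\epsilon_1)} .$$
The sequence $\epsilon$ is steep. Let $\check\theta_n$ be $E(\epsilon)$ computed with $\check f_n$ in place of $f$. Minima and maxima do not increase uniform errors, so Lemma C.1 gives
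$$|\check\theta_n-\theta^*|\le Cn^{-a}/\epsilon_m+\epsilon_1^{1/L}\le\omega_n\qquad\text{for large }n .$$

Estimate the error of an output by its distance from $\check\theta_n$. By Lemma F.1, the algorithm eventually follows one sound program $p$. Its error at time $n$ is at most $2^{-2^i}$ with $i=\lfloor n/(2^pm_p)\rfloor$. ∎

*Proof of Theorem 3.5.* Identify time with the stage number $i$. A program consists of a system, a position $z$, data for the inexact routine, a constant $K'$, and a starting stage. In stage $i$ it runs the routine with $k=i$ and stops at the last tick with $t\ge K'2^{-i}$. It outputs $(\xi_0,\Pi z(\xi))$ and claims error $(K')^22^{-i}$.

For large $i$, consecutive ticks change $t$ by a factor of at most $2$, and the final value of $t$ is below $2^{-i}$. So the stopping tick has $t\le2K'2^{-i}$. By Proposition 3.2, the program is sound if it has the right data, $K'\ge\max\{1,C_0K,2C_0\}$, and a late enough starting stage.

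Let the $p$-th program have $M_p$ unknowns, and run it only in stages $i\ge2^pM_p$. The programs then use at most $i^{5D+8}$ evaluations in stage $i$.

Let $\check f_i$ interpolate fresh evaluations on the finest dyadic grid with at most $i$ points. By (T4), $\sup|\check f_i-f|\le\omega_i:=1/\log i$ for large $i$. Replacing $f$ by $\check f_i$ changes $\operatorname{err}$ by at most this amount, so Lemma F.1 applies. ∎

*Proof of Corollary 3.6.* The function $G$ is continuous, and it is tame by (T1).

In case 1, use $\lceil2^{i/\lambda}\rceil$ solver iterations per evaluation in stage $i$. The first $i$ stages then cost $O(i^{5D+8}2^{i/\lambda})$ iterations. In case 2, use $i^2$ iterations per evaluation, for a total of $O(i^{5D+11})$. In both cases the evaluation errors are $O(2^{-i})$. Apply Theorem 3.5 to the last completed stage. ∎

## Appendix G. Proof of Proposition 3.4

We may assume that the outputs lie in $[0,1]$. Interleave queries and outputs into one sequence $x_1,x_2,\dots$ with $\theta_n=x_{2n}$. Each $x_n$ is determined by the function values at the earlier points.

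Let $\delta_n=\delta^{3^n}$ for a small absolute constant $\delta$. Start from $f_0(x)=-(x-\frac12)^2$ and $\mu_0=\frac12$. Given $f_{n-1}$, let $x_n$ be the point determined by its values at $x_1,\dots,x_{n-1}$. Choose $\mu_n=\mu_{n-1}\pm2\delta_n$ with $|\mu_n-x_n|\ge2\delta_n$. For small $\delta$, we have $|\mu_m-x_n|\ge\delta_n$ for all $m\ge n$. Put
$$f_n(x)=f_{n-1}(x)-f_{n-1}'(\mu_n)\,(x-\mu_n)\prod_{i<n}\frac{x-x_i}{\mu_n-x_i}.$$
Then $f_n'(\mu_n)=0$, and the values at $x_1,\dots,x_{n-1}$ are unchanged.

Assume inductively that $|f_{n-1}''+2|\le1$ on $[0,1]$. Then $|f_{n-1}'(\mu_n)|\le6\delta_n$. Since $\prod_{i<n}\delta_i\ge\delta_n^{1/2}$, the correction is at most $6\delta_n^{1/2}(r+1)^n$ on the complex disc $|x|\le r$.

For small $\delta$, Cauchy's estimate shows that the second derivatives of all the corrections sum to at most $1$ in absolute value on $[0,1]$. This closes the induction. The $f_n$ converge to an entire function that is strongly concave on $[0,1]$ and produces the sequence $(x_n)$. Its maximizer is $\mu=\lim\mu_n$, and $|\theta_n-\mu|\ge\delta^{9^n}$. ∎
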